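# What Can a Predictive Theory of Games Predict About Rational Players?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wolpert's Predictive Game Theory (PGT) replaces equilibrium concepts by a posterior over joint mixed strategies. As the players become rational, the posterior gathers on the Nash equilibria and so becomes a rule for weighting them. We ask which rules can arise. We consider finite games, any continuous positive prior, and continuous likelihoods with one factor per player, depending only on her mixed strategy and the expected payoffs of her moves.

If a null set of games may be ignored, every measurable rule arises.

At a regular game where the limit survives small errors in the payoffs, the rule is rigid. Each equilibrium of positive probability has weight proportional to its prior, times one factor per player, divided by the absolute value of the determinant that defines its index. Outside a meagre set of games, every limit has this form.

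If two players have at least five moves each, unstable equilibria cannot be avoided. Whatever the sequence of likelihoods, on a residual subset of some open set of games, subsequences of the posteriors put nearly all their mass on an equilibrium of index −1.

We also treat Wolpert's own delta-function likelihood. In almost every two-player game with at least three moves each and several equilibria, it makes every pure equilibrium exponentially improbable.

## 1 Introduction

Suppose a scientist must predict the joint mixed strategy $q$ of some players whose payoffs she knows. In PGT [1] she starts from a prior over $q$. She multiplies it by a likelihood that records how well she expects each player to do against the others. The resulting posterior is her prediction, and no equilibrium concept has been assumed.

Now let her become more and more confident that the players are rational. Her posterior moves onto the Nash equilibria, and if there are several it must divide its mass among them. So she ends up with a theory of equilibrium selection. In Sec. 4.7 of [1], the equilibria at infinite rationality are given probabilities proportional to the prior. However, [1] also stresses that its likelihood is only one choice among many.

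This raises a question about the framework as a whole. **Which ways of weighting Nash equilibria are limits of PGT posteriors?**

The question has content because each factor of the likelihood sees very little. It sees one player's strategy and the expected payoff of each of her moves. It is not given anyone else's strategy or payoffs, or even her own payoff matrix.

### 1.1 A first look at the relation between PGT and equilibrium selection

The answer depends on which sets of games we are willing to neglect.

If we neglect a set of measure zero, PGT can reproduce any measurable solution concept (Theorem 1). It can select an equilibrium of greatest total payoff, or weight the equilibria by the prior, or follow any other measurable rule.

If we instead neglect a meagre set, meaning a countable union of nowhere dense sets, little freedom remains. Wherever the posteriors converge, the nonzero weights have the form

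$$
\mu(e)\;\propto\;\frac{\pi(e)\,\prod_i\phi_i(\xi_i)}{|J(u,e)|}. \tag{1}
$$

Here $\pi$ is the prior, and $\xi_i$ encodes player $i$'s strategy and expected payoffs at the equilibrium $e$ of the game $u$. The number $J$ is the determinant whose sign is the index of $e$. The scientist can choose the functions $\phi_i$, but she cannot remove $J$ (Theorem 2).

Only the absolute value of $J$ enters (1). Conventional theory attaches great importance to its sign. Regular equilibria of index −1 are unstable under broad classes of adjustment dynamics [7], and they are exactly the regular equilibria that are not sustainable [8]. Once two players have five moves each, no sequence of our likelihoods avoids them in all regular games (Theorem 3).

### 1.2 Roadmap

Sec. 2 reviews regular equilibria and defines the likelihoods. Secs. 3, 4 and 5 prove the three theorems. Sec. 6 treats the likelihood of [1]. Appendix 1 discusses earlier work, and Appendix 2 proves a lemma about lines in the plane.

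## 2 Preliminaries

### 2.1 Review of regular equilibria

Fix $N\ge2$ players with finite move sets $X_i$ of sizes $n_i\ge2$. Write $\Delta_i$ for the simplex on $X_i$, $\Delta=\prod_i\Delta_i$, and $\mathcal G$ for the Euclidean space of games $u=(u^i)$. As in [1], the **environment** of player $i$ is the vector

$$
U^i(u,q)(x_i)=\sum_{x_{-i}}u^i(x_i,x_{-i})\prod_{j\ne i}q_j(x_j).
$$

So $U(u,q)$ lies in $E=\prod_i\mathbb R^{X_i}$. The **regret** of $p\in\Delta_i$ in an environment $V$ is $\max V-p\cdot V$.

Let $\Pi$ denote nearest-point projection onto $\Delta$, or onto $\Delta_i$. The Nash equilibria are the zeros of

$$
w(u,q)=q-\Pi\big(q+U(u,q)\big).
$$

The point $p'=\Pi(p+V)$ satisfies $(p+V-p')\cdot(p-p')\le0$. Therefore

$$
|p-\Pi(p+V)|^2\le\max V-p\cdot V. \tag{2}
$$

The **signature** of an equilibrium $e$ is $\xi=e+U(u,e)$. This is the coordinate of Kohlberg and Mertens [5]. It determines both $e=\Pi\xi$ and the environments at $e$.

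Say that every move unused at $e$ is strictly inferior. Then $\Pi$ is affine near $\xi$, and its linear part is the orthogonal projection $P$ onto the tangent space $T_e$ of the smallest face of $\Delta$ containing $e$. Define

$$
J(u,e)=\det D_qw(u,e)=\det\big(-P\,D_qU(u,e)|_{T_e}\big).
$$

The two expressions agree because $D_qw=I-P-P\,D_qU$ is block triangular. A strict equilibrium has $J=1$.

Such an equilibrium is **regular** if $J\neq0$, and its **index** is the sign of $J$. A game is regular if all its equilibria are. We use the following standard facts [4, 6]. Regular games form an open set of full measure. Each has finitely many equilibria, these vary smoothly with the game, and their indices sum to 1.

### 2.2 Likelihoods and their limits

Fix a continuous prior density $\pi>0$ on $\Delta$, for example the entropic prior of [1]. A **likelihood** is a function

$$
L(q,U)=\prod_i\ell_i(q_i,U^i),
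$$

where each $\ell_i\ge0$ is continuous on $\Delta_i\times\mathbb R^{X_i}$. The same $L$ is used for every game. A sequence $(L_k)$, with factors $\ell_{i,k}$, gives the posteriors

$$
P_{k,u}(dq)\;\propto\;\pi(q)\,L_k\big(q,U(u,q)\big)\,dq .
$$

We require the normalizing constant to be positive for all $k$ and $u$. Convergence of measures always means weak convergence.

The sequence is **asymptotically rational** if for all $\eta,R>0$ the following holds for large $k$: each $\ell_{i,k}(p,V)$ vanishes whenever $|V|\le R$ and the regret exceeds $\eta$.

Take such a sequence and a regular game $u$, and fix disjoint neighborhoods of its equilibria $e^j$. By compactness, these neighborhoods carry $P_{k,v}$ for all $v$ near $u$ and all large $k$. We write $M^j_k(v)$ for the integral of $\pi L_k$ over the neighborhood of $e^j$ in the game $v$. For large $k$ and $v$ near $u$, the choice of neighborhoods does not matter.

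The posteriors **converge robustly** to $\mu$ at $u$ if $P_{k,v}\to\mu$ as $(k,v)\to(\infty,u)$. This is what the scientist needs if her knowledge of the payoffs is very good but not exact.

## 3 Predictions for almost every game

We first show that the restrictions on the likelihood cost nothing, provided a null set of games may be ignored.

**Theorem 1:** *Let $u\mapsto\mu_u$ be a Borel map from $\mathcal G$ to probability distributions on $\Delta$. There is a sequence of likelihoods such that $P_{k,u}\to\mu_u$ for Lebesgue almost every $u$. If $\mu_u$ is carried by the Nash equilibria of $u$ for almost every $u$, the sequence can be taken asymptotically rational.*

There are two obstacles. The factors of a likelihood cannot communicate, and they see only the values of $U$, not the game. We remove these in turn.

Give $\mathcal G$ the standard Gaussian measure. Let $\mathcal M$ be the space of Borel maps from $\mathcal G$ to finite measures on $\Delta$, with the metrizable topology of convergence in probability. We identify a continuous function $F(u,q)\ge0$ with the element $F(u,q)\,dq$ of $\mathcal M$. Multiplication by such an $F$ is continuous on $\mathcal M$.

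Let $\mathcal K\subset\mathcal M$ be the closure of the set of functions $L(q,U(u,q))$, where $L$ ranges over likelihoods. We will show that $\mathcal K=\mathcal M$. As coordinates on $\Delta_i$ we use the probabilities of all moves but one.

### 3.1 Sums of likelihoods

**Lemma 1:** *$\mathcal K$ is closed under addition, and under multiplication by its continuous members.*

**Proof:** Say that $L_k\to F$ and $L'_l\to m$, with $F$ continuous. Each $L_kL'_l$ is a likelihood. Letting $k\to\infty$ and then $l\to\infty$ gives $Fm\in\mathcal K$.

For addition, fix players $i\ne j$, and let $t$ be one component of $U^i(u,q)$. We construct sequences of nonnegative continuous functions $h=\prod_{l\ne i,j}f_l(q_l)$, $f=f_j(q_j)$ and $g=g(t)$ such that, in $\mathcal M$,

$$
h\to1,\qquad hf\to1,\qquad hg\to1,\qquad hfg\to0. \tag{3}
$$

For each $l\ne i$ take a finitely supported measure $\sigma_l$ in the interior of $\Delta_l$. Obtain $f_l$ by spreading each atom continuously over a ball of radius $\eta$. Let $g$ have period $1/n$ and mean 1, and vanish at distance more than $\eta$ from $\frac1n\mathbb Z$. We let $\eta\to0$, then $n\to\infty$, then $\sigma_l\to dq_l$, and take a diagonal sequence.

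The first two limits in (3) are clear. For almost every $u$, the value of $t$ at each atom of $\prod_{l\ne i}\sigma_l$ lies outside $\frac1n\mathbb Z$. Then $hfg$ vanishes identically for small $\eta$, which gives the fourth limit.

For the third, fix a coordinate $s$ of $q_j$. The function $t$ is affine in $s$, with a slope depending only on $u$ and $(q_l)_{l\ne i,j}$. For almost every $u$ this slope is bounded away from zero on the support of $h$, once $\eta$ is small. There $g(t)$ is a nonnegative function of $s$ with mean 1 and period $O(1/n)$. Integrating first in $s$ shows that $\int\psi\,h\,(g-1)\,dq\to0$ for every continuous $\psi$ as $n\to\infty$, uniformly in small $\eta$. This proves (3).

Now call a set $\mathcal A\subset\{0,1\}^N$ good if, for every two likelihoods $\prod_l\ell^0_l$ and $\prod_l\ell^1_l$,

$$
\sum_{\omega\in\mathcal A}\prod_l\ell_l^{\omega_l}\in\mathcal K .
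$$

The whole cube is good, since its sum is $\prod_l(\ell^0_l+\ell^1_l)$.

Given a good set, multiply $\ell^0_j$ by $f$, multiply $\ell^1_i$ by $g$, and multiply both factors of every other player $l$ by $f_l$. By (3), the set stays good when we delete all $\omega$ with $\omega_j=0$ and $\omega_i=1$. Doing this for every ordered pair $(i,j)$ leaves only the two constant strings. So the sum of two likelihoods lies in $\mathcal K$, and the lemma follows by taking limits. **QED**

### 3.2 Reading the game from the environments

Call a continuous function $t(u,q)$ **readable** if $\phi(t)\in\mathcal K$ for every continuous $\phi\ge0$. The components of $q$ and $U$ are readable by definition.

A nonnegative continuous function of several variables is a locally uniform limit of sums of products of nonnegative functions of one variable. So by Lemma 1, any continuous function of finitely many readable functions is readable.

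The key step is that derivatives are readable too. For this we need densities on the plane that treat lines differently according to their slopes. The following lemma is a variant of the prescribed projection theorems of Davies and Falconer [9, 10]. It is proved in Appendix 2.

**Lemma 2:** *Let $B\subset\mathbb R$ be a finite union of bounded open intervals. There are random continuous functions $G_n\ge0$ on $\mathbb R^2$ with the following property. For almost every $a$ and every $c$, the measure $G_n(s,as+c)\,ds$ on $[0,1]$ converges in probability to $1_{\{a\notin B\}}\,ds$.*

**Lemma 3:** *Write $q=(s,r)$, where $s$ is one coordinate. Say that $t=a(u,r)s+c(u,r)$ is a readable polynomial, and that $a(\cdot,r)$ is a nonzero linear function of $u$ for each $r$. Then $a$ is readable.*

**Proof:** Take $r_0$ in the interior of the range of $r$. Let $\lambda_{r_0}$ be the measure $ds$ on the segment $\{q\in\Delta:r=r_0\}$. For continuous $G\ge0$, multiplying $G(s,t)$ by an approximate identity in $r$ shows that $G(s,t)\lambda_{r_0}\in\mathcal K$.

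The random variable $a(u,r_0)$ has a density. So by Lemma 2 and Fubini's theorem, we can choose realizations of the $G_n$ such that, in $\mathcal M$,

$$
G_n(s,t)\,\lambda_{r_0}\to1_{\{a(u,r_0)\notin B\}}\,\lambda_{r_0}.
$$

Letting $B$ increase to the complement of a compact interval $I$ gives $1_I(a(u,r_0))\lambda_{r_0}\in\mathcal K$. Nonnegative combinations and limits then give $\phi(a(u,r_0))\lambda_{r_0}\in\mathcal K$ for every continuous $\phi\ge0$. Riemann sums of these over $r_0$ converge to $\phi(a)\,dq$. **QED**

**Proof of Theorem 1:** The polynomial $U^i(u,q)(x_i)$ is affine in each $q_j$ and does not involve $q_i$. Differentiate it in coordinates belonging to distinct players other than $i$. At each $q$, the result pairs $u^i(x_i,\cdot)$ with a tensor product of nonzero vectors, so it is a nonzero linear function of $u$. All other partial derivatives vanish. By Lemma 3 and induction, every partial derivative is readable.

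Taylor's formula expresses each payoff $u^i(x)$ as a polynomial in these derivatives and $q$. So the payoffs are readable, and every continuous $F(u,q)\ge0$ lies in $\mathcal K$.

Such functions are dense in $\mathcal M$. To see this, approximate a given map by one with finitely many values, those values by continuous densities, and the indicators of Borel sets of games by continuous functions. Hence $\mathcal K=\mathcal M$.

In particular there are likelihoods $\prod_i\ell_{i,n}$ converging in $\mathcal M$ to $\mu_u/\pi$. If $\mu_u$ is carried by equilibria, put $\chi_k=\prod_i(1-k\cdot\mathrm{regret}_i)_+$. Otherwise put $\chi_k=1$. For $\epsilon>0$, the likelihood $\chi_k\prod_i(\ell_{i,n}+\epsilon)$ has a positive normalizing constant in every game. As $\epsilon\to0$ and then $n\to\infty$, it tends to $\chi_k\mu_u/\pi=\mu_u/\pi$.

For each $k$ choose one of these likelihoods within distance $1/k$ of the limit, and pass to a subsequence that converges almost everywhere. Multiplying by $\pi$ and normalizing gives the theorem. **QED**

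## 4 Robust predictions

The likelihoods just constructed oscillate on ever finer scales, and each may fail badly on a small set of games. We now show that such failures are the only way to escape (1).

### 4.1 Needed tools

Let $Q_r(z)$ be the open cube with center $z$ and side $2r$. For $\xi\in E$ define

$$
\nu_{k,r}(\xi)=\prod_i\nu^i_{k,r}(\xi_i),\qquad
\nu^i_{k,r}(z)=\int_{Q_r(z)}\int_{\Delta_i}\ell_{i,k}(p,\zeta-p)\,dp\,d\zeta .
$$

This is the total weight that $L_k$ places near the signature $\xi$. It does not refer to any game.

Call equilibria $e^1,\dots,e^m$ **independent** if, for each player $i$, the product distributions $e^1_{-i},\dots,e^m_{-i}$ are linearly independent vectors.

Any two distinct regular equilibria are independent. Otherwise they would differ in only one player's strategy, and the whole segment between them would consist of equilibria. (This observation also appears in [8, Sec. 3.3].)

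The signatures of independent equilibria can be moved separately by perturbing the game. The next lemma averages over such perturbations.

**Lemma 4:** *Let $(L_k)$ be asymptotically rational. Let $e^1,\dots,e^m$ be independent equilibria of a regular game $u$, with signatures $\xi^j$, and put $c_j=\pi(e^j)/|J(u,e^j)|$.*

*(a) The map $v\mapsto(\xi^1(v),\dots,\xi^m(v))\in E^m$ is a submersion at $u$.*

*(b) Fix $\tau>1$ and a neighborhood $W$ of $u$. For every small enough $r$ there is a nonzero finite measure $\rho$ on $W$ such that, for all large $k$,*

$$
\int M^1_k\,d\rho\ge\tau^{-1}c_1\,\nu_{k,r}(\xi^1),\qquad
\int M^j_k\,d\rho\le\tau\,c_j\,\nu_{k,r}(\xi^j)\quad(j\ge2).
$$

**Proof:** By independence there is a linear map $H:E^m\to\mathcal G$ with $U(H\theta,e^j)=\theta^j$ for all $j$. Put $v=u+H\theta$ and $\Xi(\theta)=(\xi^1(v),\dots,\xi^m(v))$. At $\theta=0$,

$$
d\xi^j=(I+D_qU)\,de^j+d\theta^j,\qquad de^j=P\,d\xi^j .
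$$

So $d\xi^j=0$ forces $d\theta^j=0$. Hence $D\Xi(0)$ is invertible, which proves (a).

Fix $j$, and let $q$ range near $e^j$ in the affine hull of $\Delta$. Let $\zeta$ be $\Xi(\theta)$ with its $j$th entry replaced by $\zeta^j=q+U(v,q)$. Consider the changes of variables

$$
(\theta,q)\;\mapsto\;(\theta,w)\;\mapsto\;(\zeta,w)\;\mapsto\;(\zeta,q),
$$

where $w=w(v,q)$. At $(0,e^j)$ the first has Jacobian $J(u,e^j)$. The second has Jacobian $\det D\Xi(0)$, because $\zeta=\Xi(\theta)$ when $w=0$. The third has Jacobian 1, because $q=w+\Pi\zeta^j$.

So $(\zeta,q)$ are local coordinates, and in them the likelihood is $L_k(q,\zeta^j-q)$. By (2), $w\to0$ uniformly on the support of the likelihood as $k\to\infty$. Therefore $\zeta^j-\xi^j(v)\to0$ uniformly there.

Let $D=(m-1)\dim E$, and define $\sigma>1$ by $\sigma^{D+1}=\tau$. Using the local inverse of $\Xi$, put

$$
\Theta=\Xi^{-1}\Big(Q_{\sigma r}(\xi^1)\times\prod_{l\ge2}Q_{r/\sigma}(\xi^l)\Big).
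$$

For small $r$ and then large $k$, the following hold on the support of the likelihood.

- If $j\ge2$, then $\theta\in\Theta$ implies that $\zeta^j\in Q_r(\xi^j)$ and that $\zeta^l\in Q_{\sigma r}(\xi^l)$ for $l\ne j$.
- If $j=1$, then every $(\zeta,q)$ with $\zeta^1\in Q_r(\xi^1)$ and $\zeta^l\in Q_{r/\sigma}(\xi^l)$ for $l\ge2$ lies in the coordinate chart and has $\theta\in\Theta$.
- On these regions, $\pi$ divided by the absolute Jacobian is within a factor $\sigma$ of $c_j/|\det D\Xi(0)|$.

Now integrate over $(\zeta,q)$. With $Z=(2r)^D/|\det D\Xi(0)|$, we get

$$
\int_\Theta M^1_k\,d\theta\ge\tau^{-1}Zc_1\nu_{k,r}(\xi^1),\qquad
\int_\Theta M^j_k\,d\theta\le\tau Zc_j\nu_{k,r}(\xi^j)\quad(j\ge2).
$$

Take $\rho$ to be the image of $Z^{-1}d\theta$ on $\Theta$ under $\theta\mapsto v$. **QED**

### 4.2 The form of a robust limit

**Theorem 2:** *Let $(L_k)$ be asymptotically rational.*

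*(a) There are functions $\phi_i:\mathbb R^{X_i}\to(0,\infty)$ and a strict partial order $\succ$ on $E$, not depending on the game, with the following property. Say the posteriors converge robustly to $\mu$ at a regular game $u$. Then the support of $\mu$ consists of the equilibria whose signatures are $\succ$-maximal among those of $u$, and on that support $\mu$ is given by (1).*

*(b) Outside a meagre set of games, convergence of the posteriors implies robust convergence.*

*(c) Conversely, let any continuous $\phi_i>0$ be given. Then some asymptotically rational sequence converges robustly, at every regular game, to the distribution (1) on all the equilibria.*

**Proof:** (a) For a real array $x_{k,r}$, write $\operatorname{Lim}x=a$ if $\lim_{r\to0}\limsup_k|x_{k,r}-a|=0$.

Take distinct equilibria $e,e'$ of $u$ with $\mu(e)>0$, and put $\omega=\mu(e')/\mu(e)$. Use primes for quantities attached to $e'$. Given $\epsilon>0$, robust convergence provides a neighborhood $W$ of $u$ on which $M_k>0$ and $|M'_k/M_k-\omega|\le\epsilon$ for all large $k$.

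Apply Lemma 4 to $(e',e)$ and then to $(e,e')$. For small $r$ and large $k$ we get $\nu_{k,r}(\xi)>0$ and

$$
\tau^{-2}(\omega-\epsilon)\le\frac{c'\,\nu_{k,r}(\xi')}{c\,\nu_{k,r}(\xi)}\le\tau^2(\omega+\epsilon).
$$

Since $\epsilon>0$ and $\tau>1$ are arbitrary,

$$
\operatorname{Lim}\frac{\nu_{k,r}(\xi')}{\nu_{k,r}(\xi)}=\frac{\mu(e')/c'}{\mu(e)/c}. \tag{4}
$$

The left side depends on the game only through the two signatures.

Define $\xi\succ\xi'$ to mean that the ratio in (4) is defined for small $r$ and large $k$, and has $\operatorname{Lim}$ equal to 0. This relation is transitive and irreflexive. By (4), each equilibrium of probability zero lies below one of positive probability. Also by (4), no equilibrium of $u$ lies above one of positive probability. This identifies the support.

Next, $\operatorname{Lim}$ is a linear functional on the arrays for which it exists. Extend it to a linear functional $\Lambda$ on all real arrays. Put

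$$
\ln\phi_i(z)=\Lambda\big(\ln\nu^i_{k,r}(z)\big),
$$

reading $\ln0$ as 0. When $\mu(e)$ and $\mu(e')$ are both positive, the logarithm of (4) says that $\prod_i\phi_i(\xi'_i)/\phi_i(\xi_i)$ equals the right side of (4). This is (1).

(b) Each map $u\mapsto P_{k,u}$ is continuous. So, for a metric $d$ inducing weak convergence, the sets

$$
C_{n,m}=\{u: d(P_{k,u},P_{l,u})\le1/m\ \text{ for all }k,l\ge n\}
$$

are closed, and the union of their boundaries is meagre. Say $u$ is outside that union and $P_{k,u}\to\mu$. For each $m$, the game $u$ is then interior to some $C_{n,m}$. For $v$ near $u$ and $k\ge n$,

$$
d(P_{k,v},\mu)\le 2/m+d(P_{n,v},P_{n,u}).
$$

This gives robust convergence.

(c) With $\zeta=p+V$, put

$$
\ell_{i,k}(p,V)=\phi_i(\zeta)\,\frac{(1-k|p-\Pi\zeta|)_+}{\int_{\Delta_i}(1-k|p'-\Pi\zeta|)_+\,dp'} .
$$

This is positive at best responses. Since $\Pi\zeta$ is a best response to $\zeta-\Pi\zeta$, the regret is at most $(2+|V|)/k$ wherever $\ell_{i,k}\ne0$. So the sequence is asymptotically rational.

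Near a regular equilibrium $e$ of $u$, change variables from $q$ to $w(v,q)$. Locally $\Delta$ becomes the cone on which the components of $w$ at unused moves are nonnegative. For large $k$, the product of the fractions above is a probability density in $w$ on that cone, concentrating at 0. So the mass near $e$ tends to $\pi(e)\prod_i\phi_i(\xi_i)/|J(u,e)|$ as $(k,v)\to(\infty,u)$. **QED**

The irregular games form a meagre set. So (a) and (b) together show that, outside a meagre set, every limit has the form (1).

Part (a) also has a consequence that does not involve the $\phi_i$. Suppose two regular games share two equilibria, with the same environments at each, and both equilibria have positive robust limiting probability. Then their odds in the one game determine their odds in the other, through the determinants alone.

## 5 The impossibility of avoiding unstable equilibria

One might still hope to choose the order $\succ$ so that only equilibria of index +1 survive. This cannot be done. The next theorem does not even assume that the posteriors converge.

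**Theorem 3:** *Say two of the players have at least five moves each. Let $(L_k)$ be asymptotically rational and let $0<\epsilon<1$. Then there is a nonempty open set $W$ of regular games, each with exactly three equilibria, one of them of index −1, with the following property. For all $u\in W$ outside a meagre set, some subsequence of $P_{k,u}$ converges to a distribution giving that equilibrium probability at least $1-\epsilon$.*

The proof uses three games that have the same signatures but disagree about which equilibrium is unstable.

**Lemma 5:** *Under the same assumption on the moves, for each $0<\eta<1$ there are games $u_1,u_2,u_3$ as follows. Each has exactly the same three equilibria $e^1,e^2,e^3$. These are regular and independent, their signatures are the same in all three games, and the values of $J$ are:*

| | $e^1$ | $e^2$ | $e^3$ |
|---|---|---|---|
| $u_1$ | $-2\eta$ | $2$ | $8(2+\eta)$ |
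| $u_2$ | $2$ | $-2\eta$ | $8(2+\eta)$ |
| $u_3$ | $2$ | $2$ | $-8\eta(2-\eta)$ |

**Proof:** First take two players with five moves each, and call their strategies $x$ and $y$. The second player earns 1 for matching the first and 0 otherwise. Put

$$
\alpha_1=y_1+y_2,\quad\alpha_2=y_3+y_4,\quad d=(y_1-y_2,\;y_3-y_4),\quad g=\Gamma d .
$$

The first player's environment is

$$
Ay=\Big(\alpha_1+g_1,\;\alpha_1-g_1,\;\alpha_2+g_2,\;\alpha_2-g_2,\;\tfrac34(\alpha_1+\alpha_2)-y_5\Big).
$$

In the games $u_1,u_2,u_3$ the matrix $\Gamma$ is, respectively,

$$
\begin{pmatrix}\eta&1/2\\4&-1\end{pmatrix},\qquad
\begin{pmatrix}-1&4\\1/2&\eta\end{pmatrix},\qquad
-\begin{pmatrix}1&1-\eta\\1-\eta&1\end{pmatrix}.
$$

At any equilibrium,

$$
\operatorname{supp}y\subset\operatorname{argmax}x\subset\operatorname{supp}x\subset\operatorname{argmax}Ay. \tag{5}
$$

So $g_l\ne0$ implies $d_l=\alpha_l\operatorname{sign}g_l$. In particular $g_ld_l\ge0$ for $l=1,2$.

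We claim that $d=0$. In $u_3$ this holds because $\Gamma$ is negative definite. In $u_1$, the inequality $g_2d_2\ge0$ gives $d_1d_2\ge0$ and $|d_2|\le4|d_1|$. If $d\ne0$, then $g_1\ne0$ and $|d_1|=\alpha_1>0$. But then

$$
\alpha_1+|g_1|\le(3+\eta)\alpha_1<4\alpha_1\le|d_2|+|4d_1-d_2|\le\alpha_2+|g_2|.
$$

So neither of the first two moves is optimal, contrary to (5). The game $u_2$ is symmetric to $u_1$.

Now $Ay=(\alpha_1,\alpha_1,\alpha_2,\alpha_2,\frac34(\alpha_1+\alpha_2)-y_5)$ in all three games. If $\alpha_1>\alpha_2$, then (5) forces $\alpha_2=0$ and then $y_5=0$. The case $\alpha_2>\alpha_1$ is symmetric. If $\alpha_1=\alpha_2$, then (5) forces $\alpha_1>0$ and $y_5=\alpha_1/2$.

So $y$ is uniform on $\{1,2\}$, on $\{3,4\}$, or on all five moves. In each case $\operatorname{argmax}Ay=\operatorname{supp}y$, so (5) gives $x=y$. These three profiles are equilibria whose unused moves are strictly inferior. They are independent, and their signatures do not involve $\Gamma$.

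The second player's environment is $x$. So $J=\det(-A_T)$, where $A_T$ is $A$ restricted to the tangent space of the face of $y$ and followed by orthogonal projection onto that space. This gives $J=-2\Gamma_{11}$ at $e^1$ and $J=-2\Gamma_{22}$ at $e^2$.

At $e^3$, the map $A_T$ acts as $2\Gamma$ on the span of $(1,-1,0,0,0)$ and $(0,0,1,-1,0)$. It also has the eigenvectors $(1,1,-1,-1,0)$ and $(1,1,1,1,-4)$, with eigenvalues $2$ and $-1$. So $J=-8\det\Gamma$, which completes the table.

For larger games, let any extra move of these two players pay its user $-10$, and let the original moves pay 0 against it. Give each further player a strictly dominant move and no influence on the others, in the same way in all three games. None of the conclusions changes. **QED**

**Proof of Theorem 3:** Choose $\eta$ small, and then small neighborhoods $W_j$ of the games $u_j$. We can arrange that every game in $W_j$ is regular with exactly three equilibria, that these are independent, that only the $j$th has index −1, and that

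$$
4\sum_{l\ne j}c_l\le\epsilon\,c_j. \tag{6}
$$

Let $C^j_n$ be the set of $v\in W_j$ such that, for all $k\ge n$, the posterior $P_{k,v}$ gives the neighborhood of $e^j$ probability at most $1-\epsilon$. This set is closed in $W_j$.

Say that for some $j$ the union over $n$ of the interiors of the $C^j_n$ misses a nonempty open set $W\subset W_j$. Then $W\cap\bigcup_nC^j_n$ is meagre, and by weak compactness the theorem holds for this $W$.

Otherwise that union is open and dense in $W_j$ for each $j$. By Lemma 4(a), the signature maps send these three unions to sets that are open and dense near the common signature triple of Lemma 5. The three images therefore intersect. So there are an $n$ and games $v_j$ interior to $C^j_n$, all with the same signatures $\xi^1,\xi^2,\xi^3$.

Apply Lemma 4(b) at each $v_j$, with $\tau=2$, with the $j$th equilibrium listed first, and with a neighborhood inside $C^j_n$. Take $r$ small enough, and then $k\ge n$ large enough, for all three applications. Now choose the $j$ that maximizes $\nu_{k,r}(\xi^j)$. For the corresponding $\rho$, (6) gives

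$$
\int\sum_{l\ne j}M^l_k\,d\rho\;\le\;2\,\nu_{k,r}(\xi^j)\sum_{l\ne j}c_l\;\le\;\epsilon\int M^j_k\,d\rho .
$$

However, on $C^j_n$ we have $\epsilon M^j_k\le(1-\epsilon)\sum_{l\ne j}M^l_k$, and the total mass is positive. So $\epsilon M^j_k<\sum_{l\ne j}M^l_k$ throughout $C^j_n$. Integrating against $\rho$ gives a contradiction. **QED**

Two rules illustrate the contrast with Theorem 1. One selects an equilibrium of index +1 in some measurable way. The other weights all equilibria by the prior, as in [1]. Each is the limit of an asymptotically rational sequence in almost every game.

Once two players have five moves each, neither is such a limit in all regular games, or even outside a meagre set. For the second rule, take $\epsilon<\min\pi/(3\max\pi)$ in Theorem 3.

## 6 The coupled players likelihood

The likelihood of [1, Sec. 4] is a product of delta functions, so it needs a separate calculation. Define the Boltzmann utility

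$$
K(V,b)=\frac{\sum_xV(x)e^{bV(x)}}{\sum_xe^{bV(x)}} .
$$

When all players have rationality $b$, the posterior is proportional to

$$
\pi(q)\prod_i\delta(g_i)\,dq,\qquad g_i=q_i\cdot U^i-K(U^i,b).
$$

We read the delta functions in the usual way, through the coarea formula. The limit again has the form (1), now with explicit factors.

**Proposition 1:** *Let all $n_i\ge3$, and let $u$ be regular. Assume that no equilibrium strategy is uniform on a support of two or more moves, and that in some equilibrium every player mixes.*

*Then as $b\to\infty$ the posterior converges to the distribution (1) on the equilibria in which every player mixes, with*

$$
\phi_i=\frac1{\sqrt{|S|}}\int_{z\in\mathbb R^S,\ \sum z=0}\ \int_{y\in[0,\infty)^{X_i\setminus S}}
\delta\big(e_i\cdot z-K(z,1)-\kappa\cdot y\big)\,dy\,dz\;\in(0,\infty).
$$

*Here $S$ is the support of $e_i$, $\kappa(x)=\max U^i-U^i(x)$ is evaluated at $e$, and $dz$ is Euclidean measure. A small neighborhood of any other equilibrium has probability $O(e^{-cb})$ for some $c>0$.*

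**Proof:** We have $K(V,b)\ge\max V-(\ln n_i)/b$. So for large $b$ the posterior is carried by small neighborhoods of the equilibria. Fix one equilibrium $e$.

For each player, let $z$ be her payoffs on $S$ minus their mean, and let $y$ be her probabilities off $S$. Her component of $w$ equals $y$ off $S$ and $-z-(\sum y)/|S|$ on $S$. So the pairs $(z,y)$ are local coordinates, and at $e$ the Euclidean volume element is

$$
|J(u,e)|^{-1}\prod_i\sqrt{n_i/|S_i|}\;dz\,dy .
$$

Put $Z=bz$ and $Y=by$. The unused moves have exponentially small Boltzmann weight, so

$$
bg_i=q_i|_S\cdot Z-K(Z,1)-\kappa(q)\cdot Y+O(e^{-cb}).
$$

Here $\kappa(q)$ is smooth and equals $\kappa$ at $e$. The error estimate also holds for first derivatives.

Near $e$ we have $q_i|_S\cdot Z\le\max Z-c|Z|$, while $K(Z,1)\ge\max Z-\ln|S|$. So $g_i=0$ implies

$$
c\,(|Z|+|Y|)\le\ln|S|+O(e^{-cb}). \tag{7}
$$

Thus the rescaled variables stay in a bounded set. On that set $bg_i$ converges in $C^1$ to

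$$
H_i=h(Z)-\kappa\cdot Y,\qquad h(Z)=e_i\cdot Z-K(Z,1).
$$

For a player who mixes, 0 is a regular value of $h$. Indeed $Z\cdot\nabla h=h-\operatorname{Var}(Z)$, where the variance is taken under the Boltzmann distribution, and this is negative at every nonzero root. At $Z=0$ the gradient is $e_i$ minus the uniform distribution on $S$, which is nonzero by assumption.

So the zero set of $H_i$ is transversal to every face of the orthant $Y\ge0$. It also meets the interior of the orthant, since $h$ takes positive values near 0. Hence $\phi_i\in(0,\infty)$.

If every player mixes, the implicit function theorem now shows that the unnormalized mass near $e$ is asymptotic to

$$
b^{-\sum_i(n_i-2)}\;\frac{\pi(e)}{|J(u,e)|}\prod_i\sqrt{n_i}\,\phi_i .
$$

If player $i$ is pure, then $H_i=-\kappa\cdot Y$ still has nonzero gradient. Eliminating one variable per player, the rescaled measure has bounded density in finitely many charts. Player $i$ keeps at least one coordinate of $Y$, since $n_i\ge3$. By (7), that coordinate is confined to an interval of length $O(e^{-cb})$. So the mass near $e$ is exponentially small. Normalizing gives the result. **QED**

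By Lemma 4(a) with $m=1$, the assumption on uniform strategies holds in almost every game. Moreover, a regular two-player game with several equilibria has one of index −1. Both players mix in it, since $J=1$ if neither mixes and $J=0$ if exactly one does.

So in almost every two-player game with at least three moves each and several equilibria, this posterior makes all pure equilibria exponentially improbable. Prop. 2 of [1] shows that posterior densities at different points of the support are comparable. The masses differ because the support is exponentially small near a pure equilibrium.

## 7 Discussion and Future Work

The information available to a PGT likelihood suffices to reproduce any measurable solution concept in almost every game. But a robust limit can use the way payoffs vary near an equilibrium only through $|J|$. This matters for the interpretation in [1], where the coupled players may have reached their strategies by learning. A scientist who wants to exclude unstable equilibria in all regular games must give her likelihood more than strategies and environments.

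Several questions remain. Theorem 2 does not determine which orders $\succ$ and which discontinuous $\phi_i$ occur. We do not know the smallest game size for which Theorem 3 holds. Theorems 2 and 3 assume that the likelihood eventually vanishes at positive regret, and likelihoods that merely decay there deserve their own treatment. Finally, games derived from extensive forms typically have continua of equilibria, and it is not clear what should replace $J$ for them.

## Appendix 1 — Historical context

Likelihoods that are products of functions of the players' rationalities appear in [2] and [1]. Wolpert and Bono [3] developed the framework into a theory of distribution-valued solution concepts and applied it to Cournot duopoly. These works study particular likelihoods. We know of no earlier work on the range of possible limits.

That a determinant appears in the limit of one particular concentrating family is familiar from Laplace's method; see Hwang [12]. Theorem 2(c) and Proposition 1 are calculations of that kind. Theorem 2(a) is different, since it assumes no functional form or scaling for the factors. Theorem 2(b) is Osgood's classical category argument.

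Davies [9] and Falconer [10] constructed sets whose projections in almost all directions are prescribed up to null sets. A recent extension to curves is [11]. Lemma 2 uses a randomized form of the iterated Venetian blinds from that literature, together with a standard survival estimate for critical branching processes. The idea in Lemma 1 of removing unwanted combinations one at a time was suggested by Ruzsa's construction of sets with many differences and few sums [16].

The case for index +1 is made in [7, 8]. Kontogiannis, Panageas, Pollatos and Yan [14] show that finding such an equilibrium of a nondegenerate bimatrix game is PPADS-complete. The obstruction in Theorem 3 concerns information rather than computation. In that respect it is closer in spirit to Hart and Mas-Colell's impossibility theorem for uncoupled dynamics [13]. The games of Lemma 5 are imitation games in the sense of [15].

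## Appendix 2 — Proof of Lemma 2

Take $n$ large, and let $a_1,\dots,a_M$ be the points of $\frac1n\mathbb Z$ in $B$. So $M=O(n)$. Put

$$
h_0=\frac1{n\sqrt{\ln n}},\qquad\beta=n^5,\qquad h_m=h_0\beta^{-m}.
$$

Let $f\le1+1/n$ be a continuous probability density supported in $[0,1]$. Let $\mathcal P_1,\dots,\mathcal P_M$ be independent Poisson processes on $\mathbb R$, where $\mathcal P_m$ has intensity $1/h_{m-1}$. Define

$$
g_m(z)=\beta\sum_{p\in\mathcal P_m}f\Big(\frac{z-p}{h_m}\Big),\qquad
G_n(s,t)=\prod_{m=1}^Mg_m(t-a_ms).
$$

Then $\mathbb Eg_m(z)=1$, and

$$
1\le\mathbb E\,g_m(z)g_m(z')\le1+\beta(1+1/n)\,1_{\{|z-z'|\le h_m\}} .
$$

Fix a line $t=as+c$, and write $G(s)=G_n(s,as+c)$ and $d_m=|a-a_m|$.

**Slopes outside the closure of $B$.** Let $d>0$ be the distance from $a$ to $B$. We have $\mathbb EG(s)=1$. The conditions $|s-s'|\le h_m/d$ are nested, so

$$
0\le\mathbb E\,G(s)G(s')-1\le\sum_{m=1}^M\beta^m(1+2/n)^m\,1_{\{|s-s'|\le h_m/d\}} .
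$$

For any continuous $\psi$ with $|\psi|\le1$, it follows that

$$
\operatorname{Var}\int_0^1\psi\,G\,ds\le\frac{2h_0}{d}\,M(1+2/n)^M=O\big(1/\sqrt{\ln n}\big).
$$

So $G\,ds\to ds$ in probability.

**Slopes in $B$.** By the Borel–Cantelli lemma, for almost every $a$ we have $\min_md_m\ge n^{-3}$ for all large $n$. Fix such an $a\in B$.

Along the line, the $m$th factor of $G$ vanishes outside a set $A_m$. This set is a union of intervals of length $l_m=h_m/d_m$, whose left endpoints form a Poisson process of intensity $d_m/h_{m-1}$. Put $d_0=h_0$ and $l_0=1$.

Let $p_m$ be the probability that a given interval of length $l_m$ meets $A_{m+1}\cap\dots\cap A_M$, with $p_M=1$. By stationarity this does not depend on the interval. It suffices to show that $p_0\to0$, since $G$ vanishes on $[0,1]$ with probability at least $1-p_0$.

Say an interval $I$ of length $l_{m-1}$ meets $A_m\cap\dots\cap A_M$. Then one of the intervals forming $A_m$ meets both $I$ and $A_{m+1}\cap\dots\cap A_M$. Given the later sets, the number of such intervals is Poisson. Its conditional mean has expectation

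$$
\lambda=p_m\,(l_{m-1}+l_m)\,\frac{d_m}{h_{m-1}}
=p_m\Big(\frac{d_m}{d_{m-1}}+\frac1\beta\Big)
\le\Big(1+\frac1n\Big)\frac{p_md_m}{d_{m-1}} .
$$

The last step uses $d_m\ge n^{-3}$ and $d_{m-1}=O(1)$.

Jensen's inequality gives $p_{m-1}\le1-e^{-\lambda}$. Also $1/(1-e^{-\lambda})\ge1/\lambda+1/2$. Therefore

$$
\frac1{p_{m-1}d_{m-1}}\ge\frac1{(1+1/n)\,p_md_m}+\frac1{2d_{m-1}} .
$$

Iterating from $m=M$ down to $m=1$,

$$
\frac1{p_0h_0}\ge\frac12\Big(1+\frac1n\Big)^{-M}\sum_{m=1}^M\frac1{d_m}.
$$

Since $a$ lies in the open set $B$, the last sum is at least a positive constant times $n\ln n$. Hence $p_0=O(1/\sqrt{\ln n})$. **QED**
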